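\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{ax}{Property}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Note On $k$-Means Asymptotic Richness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
We show that $k$-means with random initialization becomes probabilistically rich as the number of clusters grows. Every partition into $k$ clusters with sizes between $2$ and a fixed $m$ is returned, under a suitable Euclidean distance, with probability tending to one as $k\to\infty$. This includes the partition into $k$ pairs, the known counterexample on the line.
\end{abstract}

\section{Introduction}
Kleinberg \cite{Kleinberg} required a clustering function to be \emph{rich}: every partition should be its output for some choice of distances between the objects. For randomized algorithms with a given number $k$ of clusters, Ackerman, Ben-David and Loker \cite[Definition 3]{ABL} restated this as \emph{probabilistic $k$-richness}.
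\begin{ax}\label{ax:rich}
Given a partition $\Gamma$ of a finite set $\mathbf X$ into $k$ clusters and a number $\epsilon>0$, some distance function on $\mathbf X$ makes the algorithm output $\Gamma$ with probability greater than $1-\epsilon$.
\end{ax}

They attribute this property, without proof, to \emph{$k$-means-random}. This algorithm takes a uniformly random set of $k$ of the $n$ points, the \emph{seeds}, as initial centers. In each round every point joins its nearest center, and every center then moves to the mean of its points. The algorithm stops when nothing changes.

K{\l}opotek \cite{Klopotek} objected that for $k\ge4$ pairs of points on a line, however spaced, some seeding misses the partition into pairs. His argument does not determine how large the failure probability has to be, or what happens off the line. One might expect failure to be almost certain for large $k$. The chance that every cluster receives a seed is exponentially small (compare \cite{KK}). There are well-separated data on which $k$-means \cite{Awasthi} and EM \cite{Jin} fail with high probability, and in noisy high-dimensional data nearly every partition is a fixed point of $k$-means \cite{Lederman}. We know of no published lower bound on the best success probability for $k$ pairs that is better than exponentially small.

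We prove that this probability in fact tends to one.

\begin{theorem}\label{th:main}
For every $m\ge2$ and $\epsilon>0$ there is a $k_0$ with the following property. Let $\Gamma$ be any partition of $\mathbf X$ into $k\ge k_0$ clusters with sizes between $2$ and $m$. Then there is a Euclidean distance on $\mathbf X$ under which, with probability greater than $1-\epsilon$, $k$-means-random returns $\Gamma$ without meeting a tie or an empty cluster.
\end{theorem}
\begin{proof}
Combine Lemmas \ref{le:ties} and \ref{le:main} below. Lemma \ref{le:main} gives a data set on which the algorithm succeeds if ties are broken in a prescribed way. Lemma \ref{le:ties} builds this prescription into the distances.
\end{proof}

So Property \ref{ax:rich} holds for these partitions up to an error that vanishes as $k$ grows, although a constant fraction of the clusters starts without a seed. We do not decide whether the error can be zero off the line for a fixed $k\ge4$. Our data have dimension $n-1$, and we do not claim that $\Gamma$ minimizes the $k$-means cost. Steering $k$-means by gadgets of different scales is familiar from running-time lower bounds such as Vattani's \cite{Vattani}. Here one geometry has to correct almost every seeding.

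From now on a \emph{cluster} is a member of $\Gamma$, and a \emph{cell} is the set of points currently assigned to a center. Before round 1 each seed forms a one-point cell. Let $E$ be a symmetric real function on pairs of points. Under the \emph{$E$-rule}, a point $x$ with several nearest centers prefers its own cell, then the largest cell, and among one-point cells $\{y\}$ the one with the least $E(x,y)$. A run is \emph{clean} if this rule always leaves a single choice and no cell becomes empty.

\begin{lemma}\label{le:ties}
Let $\mathbf X$ be placed in a Hilbert space, coincident points being allowed, and let $E$ be given. There is a Euclidean distance on $\mathbf X$ under which $k$-means reproduces every clean run of the $E$-rule, round by round and without ties.
\end{lemma}
\begin{proof}
Given in Section \ref{sec:A}.
\end{proof}

\begin{lemma}\label{le:main}
For $m,\epsilon$ and $\Gamma$ as in Theorem \ref{th:main}, and $k\ge k_0(m,\epsilon)$, there are a placement of $\mathbf X$ in a Hilbert space and a function $E$ such that, with probability greater than $1-\epsilon$, the run is clean and ends in $\Gamma$.
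\end{lemma}
\begin{proof}
Given in Section \ref{sec:B}.
\end{proof}

\section{Proof of Lemma \ref{le:ties}}\label{sec:A}
A regular simplex is nondegenerate. So for small $\gamma>0$ there are vectors $\phi(x)$ with $|\phi(x)-\phi(y)|^2=1+\gamma E(x,y)$ for all $x\ne y$. The squared distance from $\phi(x)$ to the mean of $\phi(G)$ is
\[
\tfrac12(1-1/|G|)+O(\gamma)\quad\text{if }x\in G,\qquad
\tfrac12(1+1/|G|)+O(\gamma)\quad\text{if }x\notin G.
\]
For small $\gamma$ these distances respect every preference of the $E$-rule. Replace each $x$ by $(x,t\phi(x))$. This adds $t^2$ times the above quantity to the squared distance from $x$ to the mean of $G$. There are finitely many pairs $(x,G)$, so for small $t>0$ all strict comparisons survive, and ties are broken as the rule prescribes. \qed

\section{Proof of Lemma \ref{le:main}}\label{sec:B}
Call a cluster \emph{vacant} if it receives no seed. The first round will gather almost all vacant clusters in one cell, the \emph{pile}. A cluster with too many centers will offer one of them as a one-point cell, a \emph{token}. The pile then releases its clusters a few at a time, and each released cluster takes a token. The figure shows one such transfer between two pairs, with cells in brackets.

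\par\noindent\rule{\textwidth}{0.4pt}
\begin{minipage}{\textwidth}{\footnotesize
\begin{verbatim}

                    O'      I'       O       I
start              [0]     [0]      [0       0      rest of the pile]
after one round    [0]     [0        0]     [0      rest of the pile]
after two rounds   [0       0]      [0       0]    [rest of the pile]

\end{verbatim}}
\end{minipage}
\par\noindent\rule{\textwidth}{0.4pt}

The law of large numbers controls this process while the pile is large. To keep it large until the end, some \emph{anchor} clusters are forced into it by \emph{cleaners}, which remove their seeds. The cleaners lie far away, and a \emph{conveyor} brings their own spare centers back.

The letters $c,C$ denote positive constants depending only on $m$. We first fix a small $\delta>0$, depending only on $m$. We then fix $L,S,T,Q,\Lambda,D,k_0$ in this order, each large in terms of $m$, $\epsilon$ and its predecessors. None of them depends on $\Gamma$. The symbol $o(1)$ refers to $k\to\infty$.

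A point $x$ joins the center $u$ with the highest \emph{score}
\[
A(x,u)=|x|^2-|x-u|^2=2\ip xu-|u|^2 .
\]
If $u$ is the mean of $G$, then
\begin{equation}\label{eq:mean}
A(x,u)=\frac1{|G|}\sum_{y\in G}A(x,y)+\frac1{|G|}\sum_{y\in G}|y-u|^2 .
\end{equation}

\subsection{The scales}
Let $qk$ be the expected number of vacant clusters and $q'k$ their expected total size. Then $q\ge c$, and $\omega=1-q/q'$ lies in $[1/2,1-1/m]$.

We work in the orthogonal sum of $L^2(0,\infty)$ and finitely many orthonormal \emph{axes}. The $L^2$ component of a vector is its \emph{function part}. Let $g(s)$ be the indicator of $(0,s]$, let $\kappa=1-\delta^2$, and put
\[
U(s)=(1+\delta)g(s)-\delta g(2s),\quad H(s)=g(\kappa s),\quad B(s)=\omega U(s)+(1-\omega)H(s).
\]
For $a>1/2$ put $G_a(y)=\min(1,y^{-a})$ and
\[
M_a(y)=\omega\bigl((1+\delta)G_a(y)-\delta G_a(y/2)\bigr)+(1-\omega)G_a(y/\kappa).
\]
At $\delta=0$ we have $A(U(1),M_a)=1-1/(2a-1)$, which is positive for $a=1.1$. For $a=1$,
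\[
\ip{U(1)}{M_1}=1-\delta\ln2+O(\delta^2),\qquad |M_1|^2=2-2\omega\delta\ln2+O(\delta^2),
\]
so $A(U(1),M_1)=-2(1-\omega)\delta\ln 2+O(\delta^2)<0$. By continuity there is an $\alpha\in[1+c,1.1]$ with
\begin{equation}\label{eq:alpha}
A(U(1),M_\alpha)=0,\qquad \ip{U(1)-M_\alpha}{M_{0.8}-M_\alpha}\le-0.2 .
\end{equation}
The inequality holds because at $\delta=0$ its left side is $1/(2\alpha-1)-1/(\alpha-0.2)\le-1/4$.

Let $Z(s)=(s^{-\alpha}+s^{-0.8})/2$, and define $\lambda_z$ for real $z>0$ by $Z(\lambda_z)=z$. Then $\lambda_1=1$, and for $z,t\ge1$
\begin{equation}\label{eq:lambda}
cz^{-1/\alpha}\le\lambda_z\le z^{-1/\alpha},\qquad t^{1/1.1}\lambda_z\le\lambda_{z/t}\le t^{1.25}\lambda_z .
\end{equation}
Also $\lambda_z\sim(2z)^{-1/\alpha}$ as $z\to\infty$.

\subsection{The data set}
If there are $k_a$ clusters of size $a$, give them the keys $1/k_a,2/k_a,\dots,1$, and list all clusters by key. Any run of $r$ consecutive clusters then contains $rk_a/k+O(m)$ clusters of size $a$.

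Most clusters have one of two shapes.

A \emph{leaf of scale $s$} has its own axis $e$. Its points lie at the \emph{outer} and \emph{inner} positions
\[
O=U(s)+1.9\sqrt s\,e,\qquad I=H(s)+\sqrt{\kappa s}\,e .
\]
An \emph{ordinary} leaf has exactly one inner point. A \emph{starter} leaf has exactly one outer point.

A \emph{star} with base $a$, radius $\rho$ and tilt $w$ also has its own axis $e$. One of its points is the \emph{core}, specified below. The others are \emph{satellites} $a+\rho e+w+f$, with a new axis $f$ for each satellite.

Outer points and cores are called \emph{triggers}. Put $\rho_i=Q^i$. Successive runs of the list receive the following roles.
\begin{enumerate}
\item The \emph{anchors} $F_1,\dots,F_\ell$ form the shortest initial run with at least $q'L$ points. All points of $F_i$ lie at $b+\rho_ie_i$, where $e_i$ is a new axis and $b=L^{-1}\sum_{j=1}^L B(\lambda_j)$.
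\item The \emph{counterweight} $Y$ is one cluster, with \emph{index} $L$. All its points lie at
\[
U(\lambda_{L-\sqrt L})-\sum_{i\le\ell}\frac{|F_i|}{|Y|}\rho_ie_i .
\]
\item There are $S$ starter leaves of scale $\lambda_N$, with indices $N+1,\dots,N+S$. The number $N$ is defined in item 7.
\item The \emph{targets} are the points of the anchors and of $Y$, and the inner points of the starters. Each target has a \emph{team} of $T$ stars, called \emph{cleaners}. Their base $a$ is $g(1)$ if the target belongs to a starter, and the position of the target otherwise. Number all cleaners by $i=\ell+1,\ell+2,\dots$. Cleaner $i$ has axis $e_i$, radius $\rho_i$ and tilt $w=t_i\mathbf 1_{(\Lambda/2,\Lambda]}$. If it has $p$ satellites, its core is $a+\rho_ie_i-pw$. We choose $t_i$ so that $A(U(\Lambda),y)=0$ for its satellites $y$.
\item The \emph{reserve} consists of $\lfloor0.85\ell/q\rfloor$ stars with base $g(1)$, radius $3m$, core $g(1)+3me$ and tilt $w=\tau\sum_{i\le\ell}e_i/\rho_i$. We choose $\tau$ so that $A(b+\rho_ie_i,y)=0$ for their satellites $y$ and all $i\le\ell$.
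\item The \emph{conveyor} has layers $h=0,\dots,D$. Layer $h$ consists of $D^3$ ordinary leaves of scale $s_h=\kappa^h\Lambda$. We take $D$ so large that $s_D\le\kappa\min(\lambda_L,\lambda_{D^6})$.
\item All remaining clusters are \emph{main leaves}. They are ordinary leaves with indices $j=L+1,\dots,N$ and scales $\lambda_j$. Note that $k-N$ stays bounded as $k\to\infty$.
\end{enumerate}
The conditions on the tilts read
\[
2\!\int\! a+t_i\Lambda=|a|^2+\rho_i^2+1+\frac{(t_i\Lambda)^2}{2\Lambda},\qquad
2\ip b{g(1)}+2\tau=2+9m^2+\tau^2\sum_{i\le\ell}\rho_i^{-2},
\]
where $\int a$ integrates the function part. We take the smaller roots. For large $Q$ and $\Lambda$ they satisfy $|t_i\Lambda-\rho_i^2|\le C\rho_\ell^2$, $mt_i\le\delta$, $0<\tau<6m^2$ and $m|w|\le0.01$. Every function part takes values in $[-\delta,1]$ and equals $1$ on $(0,\kappa\lambda_N]$. Let $K$ be an upper bound, depending only on $m,L,S,T$, for the number of points in items 1--4.

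\paragraph{Alarms.}
List the conveyor leaves layer by layer, followed by all stars. Give them equally spaced \emph{alarms} $\theta$, decreasing from $0.9$ to $0.6$. Take one more axis $v$ and put
\[
\sigma=k^{-0.8},\qquad C_0=\frac{2\alpha}{\alpha-1}\int B(1)-|M_\alpha|^2>0,\qquad
\zeta_\theta=\frac{C_0\theta\lambda_{\theta k}}{\omega\sigma}=o(1).
\]
Add $\sigma v$ to the outer points of the main leaves of index at most $k/2$. Add $-\zeta_\theta v$ to the triggers of the cluster with alarm $\theta$. This completes the placement.

\paragraph{Ties.}
For $L\le j\le N+S$ put $W_j=\lceil j^{0.9}\rceil$. For the inner points $y$ of ordinary leaves take independent $0/1$ variables $\xi_{y,j}$ with mean $1/(2W_j)$, and put $\xi_{y,j}=0$ for $j>N+S$. Define the \emph{class}
\[
\mathcal C_j=\{y:\ \xi_{y,j}=1,\ \ \xi_{y,i}=0\text{ for }j<i\le j+W_j\}.
\]
The values of $\xi$ will be fixed at the end of the proof.

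Give the points distinct ranks $\pi$. Inner points of starters get ranks in $[-3n,-2n)$. The other points get ranks in $[1,n]$, in this order: satellites of cleaners, inner points of the conveyor by layer, inner points of main leaves by increasing index, satellites of the reserve, the rest.

Let $E(x,y)=\pi(x)+\pi(y)$, with two exceptions. Subtract $5n$ if one point is a target and the other belongs to its team. Subtract $n$ if one point is in $\mathcal C_j$ and the other is an outer point of leaf $j$, or a point of $Y$ when $j=L$.

\subsection{Good seedings}
The \emph{initial surplus} of a cluster with $p$ seeds is $(p-1)^+$. These numbers add up to the number of vacant clusters, so their average expectation is $q$. A seeding is \emph{good} if the following hold.
\begin{itemize}
\item[(G1)] For each $j\in(L,N]$ consider the main leaves of index at most $j$. The number of vacant ones and the total initial surplus are within $j^{0.55}$ of $q(j-L)$. The total size of the vacant ones is within $j^{0.55}$ of $q'(j-L)$.
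\item[(G2)] In every run of at least $k^{0.9}$ main leaves, a fraction at least $c$ have both an inner and an outer seed.
\item[(G3)] Some inner point of a starter is a seed, and every team contains a vacant cleaner.
\item[(G4)] The initial surplus of the reserve lies in $[0.8\ell,0.9\ell]$.
\item[(G5)] In each conveyor layer, the number of vacant leaves and the initial surplus are within $D^{7/4}$ of $qD^3$.
\end{itemize}
The indicators of a uniformly random $k$-subset are negatively associated. So are functions of disjoint sets of them that are all increasing or all decreasing \cite{JP}, and Hoeffding's inequality holds for such variables \cite{DR}. Each count above, taken over $r$ clusters, therefore deviates from its mean by $t$ or more with probability at most $2\exp(-2t^2/(m^2r))$. A union bound shows that the seeding is good with probability greater than $1-\epsilon/2$. For (G1) the bound is $\sum_{j>L}6\exp(-cj^{0.1})$.

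Fix a good seeding from now on.

\subsection{Scores between clusters}
Let $x$ and $y$ belong to different clusters.
\begin{itemize}
\item[(S1)] If $y$ is an inner point or a satellite, then $A(x,y)\le0$. In case of equality we say that $x$ \emph{sees} $y$.
\item[(S2)] If $y$ is a trigger, then $A(x,y)<-|y|^2/2$.
\item[(S3)] If $y$ belongs to an anchor or to $Y$, then $A(x,y)<-|y|^2/2$, unless $x$ belongs to a cleaner with base $y$. In that case $A(x,y)=|y|^2$.
\end{itemize}

For an inner point of scale $s$ we have $A(x,y)=2\int_0^{\kappa s}(x-1)\le0$. So $x$ sees it exactly when the function part of $x$ is $1$ on $(0,\kappa s]$.

A reserve satellite is seen by the anchors and their cleaners. For every other $x$ we have $\ip xy\le2$, so the score is negative.

A satellite of cleaner $i$ is seen by the outer points of layer $0$. Every other $x$ is at most $1/2$ on $(\kappa\Lambda,\Lambda]$, so
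\[
A(x,y)\le C\rho_\ell^2+(1-\delta^2)t_i\Lambda-\rho_i^2<0 .
\]
This proves (S1).

The inequality in (S2) and (S3) says that $\ip xy<|y|^2/4$. For an outer point of scale $s$ we have $\ip xy\le(1+\delta+o(1))s$ and $|y|^2\ge4.61s$. For a reserve core, $\ip xy\le1+o(1)$. For the core of cleaner $i$, $\ip xy\le C\rho_\ell^2+m\delta t_i\Lambda/2$, because $x\ge-\delta$. In (S3), $\ip xy\le2+\tau$ and $|y|\ge Q/m$. Each of these bounds suffices.

\subsection{Case: the first round}
A point of a seeded cluster joins a seed of that cluster. For anchors and $Y$ such a seed is at distance zero. A leaf has diameter at most $0.91\sqrt s$ and a star at most $\sqrt2$, while no foreign point has a coordinate on its axis.

Let $y_0$ be the seed of least rank. By (G3) it is an inner point of a starter, and every point outside that starter sees it. By (S1)--(S3) and the $E$-rule, each vacant cluster joins a single seed as a whole:
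\begin{itemize}
\item a cleaner whose target is a seed joins its target;
\item any other cleaner whose base is the position of a seeded anchor, or of a seeded $Y$, joins a seed there;
\item every other vacant cluster joins $y_0$.
\end{itemize}
The cell of $y_0$ is the \emph{pile}. By (G3), the cell of every other seeded target contains a whole cleaner. We call it a \emph{team cell}, and say that it is \emph{owned} by its highest-numbered cleaner. Each remaining cell is a \emph{home cell}: it lies within one leaf or star, which owns it. A home cell consisting of one inner point or one satellite is a \emph{token}. Every other home cell contains a trigger.

Nobody owns the pile. A cluster that owns no cell is \emph{waiting}. In particular the anchors and $Y$ are now waiting, whether or not they were seeded. A cluster that owns $p$ cells has \emph{surplus} $(p-1)^+$. Starters have none. Since there are $k$ cells,
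\begin{equation}\label{eq:count}
\text{total surplus}=\text{number of waiting clusters}-1 .
\end{equation}

\subsection{The schedule}
We first describe the intended evolution of the pile, which depends only on the seeding. Let $\mu$ be the mean of the pile at the start of a round $r\ge2$. A waiting leaf or star \emph{fires} if its triggers give $\mu$ a negative score, and $Y$ fires if its points do. A cluster that fires stops waiting. The next pile consists of all clusters still waiting, together with the inner points and satellites of those that have just fired. We call the latter points \emph{laggards}. The schedule ends when $Y$ fires.

The \emph{front} $J$ is the largest index of a waiting main leaf, or $L$ if there is none.

\begin{lemma}\label{le:schedule}
The schedule has the following properties.
\begin{itemize}
\item[(a)] Anchor points, and inner points and satellites of waiting clusters, give $\mu$ a positive score.
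\item[(b)] Waiting starters fire in round 2. Any other index that fires is at least $J-CJ^{0.8}$. The front starts above $N-CN^{0.55}$ and falls by at most $CJ^{0.8}$ per round.
\item[(c)] $Y$ eventually fires, and no main leaf is waiting after that round.
\item[(d)] A waiting cluster with alarm $\theta$ fires when $J=(\theta+o(1))k$.
\end{itemize}
\end{lemma}

\begin{proof}
We use induction over the rounds, with the following additional hypothesis.
\begin{itemize}
\item[(H)] Every vacant main leaf of index at most $J-\sqrt J$ is waiting. There are at most $CJ^{0.8}$ laggards from main leaves. If $J<k/2$, the points of the pile outside main leaves are exactly those of the anchors and $Y$.
\end{itemize}
In round 2 this holds, and (G1) locates the front. When $J\ge k/2$, the number and the norms of the points outside main leaves are bounded independently of $k$. They contribute $O(1/k)$ to $\mu$. Write $\lambda=\lambda_J$, and let $\mu^\circ$ be the mean of the pile without the main laggards.

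\emph{Position of the mean.}
Regard the function parts of the anchors as mass spread over $U(\lambda_j)$ and $H(\lambda_j)$, $j\le L$, as in the definition of $b$. By (G1) and (H), for $0<z\le J$ the outer and inner masses of index at most $z$ are $\omega q'z$ and $(1-\omega)q'z$, with error at most $C\min(z,z^{0.55})$. The sum of $g(\lambda_j)$ over either mass, evaluated at $y$, is that mass at $z=\min(J,Z(y))$. Moreover
\[
\frac{\min(J,Z(y))}J=(1-\eta)G_\alpha(y/\lambda)+\eta G_{0.8}(y/\lambda),\qquad \eta=\frac{\lambda^{-0.8}}{2J},
\]
and $cJ^{-0.28}\le\eta\le CJ^{-0.2}$. The error in such a sum has squared $L^2$ norm at most
\[
C\Bigl(J^{1.1}\lambda+\int_\lambda^1y^{-1.1\alpha}dy+\int_1^\infty y^{-1.6}dy\Bigr)\le CJ^{1.1}\lambda .
\]
Since $J^{1.1}\lambda\ge cJ^{0.1}$, this bound also absorbs $Y$ and the other exceptional points. Hence the function part of $\mu^\circ$ is within $CJ^{-0.45}\sqrt\lambda$ of
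\[
y\mapsto\bigl((1-\eta)M_\alpha+\eta M_{0.8}\bigr)(y/\lambda).
\]

On the axes, the anchors and $Y$ cancel. Also $\sum_{j\le J}\lambda_j\le CJ\lambda$ and $\sigma^2\le C\lambda J^{-0.6}$. So the axis parts of $\mu$ and $\mu^\circ$ have squared norm at most $C\lambda J^{-0.6}$.

Put $\psi(s)=A(U(s),\mu)$ and $\psi^\circ(s)=A(U(s),\mu^\circ)$. By \eqref{eq:alpha},
\begin{equation}\label{eq:front}
-C\lambda J^{-0.2}\le\psi^\circ(\lambda)\le-c\lambda J^{-0.28}.
\end{equation}
The main laggards move the mean by at most $CJ^{-0.2}\sqrt\lambda$. Therefore $\psi(\lambda)\ge-C\lambda J^{-0.2}$ and $|\mu|^2\le2.1\lambda$.

The mass of index at most $J/4$ is nearly a quarter of the pile, and by \eqref{eq:lambda} its function parts equal $1$ on $(0,3\lambda]$. So the function parts of $\mu$ and $\mu^\circ$ are at least $1/5$ there. As $\psi'(s)=2(1+\delta)\mu(s)-4\delta\mu(2s)$, we get
\begin{equation}\label{eq:slope}
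0.3\le\psi',\ (\psi^\circ)'\le3\quad\text{almost everywhere on }(0,3\lambda).
\end{equation}

\emph{Anchors and indices below $J/2$.}
For $P\in\{U(s),H(s)\}$ and $P'\in\{U(s'),H(s')\}$ we have $\ip P{P'}\ge(1-\delta)\min(s,s')$. Nearly all of the pile has scale at least $\lambda$, and nearly half has scale at least $\lambda_{J/2}\ge1.87\lambda$. The same is true of the terms of $b$. If $x$ is an anchor point or has index below $J/2$, it follows that $\ip x\mu\ge1.2\lambda$. Here the axes can contribute a negative amount only when $J\ge k/2$, and that amount is $O(1/k)=o(\lambda)$. Thus $A(x,\mu)\ge0.3\lambda$.

\emph{Indices at least $J/2$.}
These waiting clusters have scales $s$ between $(1-CJ^{-0.45})\lambda$ and $3\lambda$. The axes contribute $O(\lambda J^{-0.6})$ to their inner products with either mean. An inner point therefore has score at least
\[
\psi(\lambda)+2\ip{H(\lambda)-U(\lambda)}\mu-C\lambda J^{-0.45}\ge(2\delta/5-2\delta^2-CJ^{-0.2})\lambda>0 .
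\]
An outer point or a point of $Y$ gives $\mu$ the score $\psi(s)+O(\lambda J^{-0.6})$, and likewise for $\mu^\circ$. For $i<j\le J$ we have $\lambda_i-\lambda_j\ge c\lambda(j-i)/J$. We draw three conclusions from \eqref{eq:front} and \eqref{eq:slope}.

First, such a point of index below $J-CJ^{0.8}$ gives $\mu^\circ$ a positive score. It sees every main laggard, because their indices exceed $J-\sqrt J$. The score is concave in the center, so the point also gives $\mu$ a positive score and does not fire. With (G1), this bounds the fall of the front and the number of new laggards.

Second, if a main leaf $i$ fires, so does every waiting main leaf $j\ge i+\sqrt J/2$. This preserves the first statement of (H). The scale of $Y$ is $\lambda_{L-\sqrt L}$, so if $Y$ fires, all waiting main leaves fire with it.

Third, suppose that there are no main laggards. Then $\mu=\mu^\circ$, and every such point with $|s-\lambda|\le C\lambda J^{-0.45}$ has a negative score. So the waiting starters fire in round 2. Also the leaf at the front fires, or $Y$ does if $J=L$. Some index thus fires at least every second round. This proves (b) and (c).

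\emph{Conveyor leaves and stars.}
Let $J\ge k/2$, and let $x$ belong to such a cluster. Its function part is $1$ on $(0,s_D]$. This interval contains the supports of all but a bounded number of main leaves. We have $\sum_{j\le J}\lambda_j\sim J\lambda\alpha/(\alpha-1)\to\infty$. By (G1) and summation by parts, the score of $x$ without its $v$-coordinate is $(C_0+o(1))\lambda$. This completes (a).

The $v$-coordinate of $\mu$ is $(1+o(1))\omega\sigma k/(2J)$. So a trigger with alarm $\theta$ has score
\[
C_0\lambda\bigl(1-(\theta k/J)^{1-1/\alpha}+o(1)\bigr).
\]
The front moves by $o(k)$ per round, and (d) follows. All these clusters therefore leave the pile well before $J<k/2$, which preserves the last statement of (H).
\end{proof}

\subsection{Case: the counterweight is waiting}\label{sec:wait}
Assume for now that in every round the firing clusters see some tokens, and that the $E$-rule assigns them different ones. We show by induction that the run follows the schedule.

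The triggers $z$ of a firing leaf or star and their token $y$ form a \emph{transit cell}, owned by the firing cluster. Its center is $tz+(1-t)y$ with $t\ge1/2$. Since $z$ sees $y$, we have $|z-y|=|z|$. The induction hypothesis is that every cell is the pile, a home cell, a transit cell formed in the previous round, or (in round 2) a team cell.

\subsubsection{Points of waiting clusters}
Such a point $x$ gives a token a score of at most $0$. We check that it gives a negative score to every other cell except the pile.

Let triggers make up a fraction $t\ge1/m$ of a home cell. By \eqref{eq:mean}, (S1) and (S2), the score is at most $t(-2.3+0.83)s$ in a leaf, and at most $-9m^2t/2+1$ in a star. For a transit cell the score is less than $-t|z|^2/2+t(1-t)|z|^2\le0$.

Let $u$ be the center of a team cell owned by cleaner $i$. Its $e_i$-coordinate is at least $\rho_i/K$, and the rest of $u$ has norm at most $2m\rho_{i-1}$. Tilts cancel within each cleaner, so the function part of $u$ is supported on $(0,2]$. Hence $\ip xu\le C\rho_{i-1}^2$ for every $x$ outside cleaner $i$, and $A(x,u)<0$.

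So $x$ joins the pile if $A(x,\mu)\ge0$, and otherwise joins a token that it sees. By Lemma \ref{le:schedule}(a), this is what the schedule prescribes.

\subsubsection{Points of the other clusters}
Consider a leaf of scale $s$ or a star of radius $\rho$. On its own axis, the center of the pile has coordinate at most $0.01\sqrt s$ or $0.01\rho$. Centers of cells disjoint from the cluster have coordinate zero. All these centers are at distance at least $0.98\sqrt s$ from its inner points, $1.89\sqrt s$ from its outer points, and $0.99\rho$ from the points of the star. Any home cell of the cluster is nearer.

\emph{A cluster that has just fired gathers in its transit cell.}
Let $u$ be the center of that cell. In a star, $|z|\le1.1\rho$, so all points are within $0.55\rho+1.1<0.99\rho$ of $u$. In a leaf, the outer points are within $|z|/2\le1.08\sqrt s$ of $u$. An inner point $I$ satisfies $|I-y|^2\le2s$, so
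\[
|I-u|^2\le\bigl(0.83t+2(1-t)-4.61t(1-t)\bigr)s\le0.83s<0.98^2s .
\]

\emph{The token point $y$ returns to a home cell.}
Its distance from $u$ is at least $|z|/2$. If $y$ is an inner point of scale $s'$, a home cell lies within $0.91\sqrt{s'}$. When $z$ is an outer point of scale $s$, we have $\kappa s'\le s$ and $|z|/2\ge1.07\sqrt s$. When $z$ is a core, we have $\kappa s'\le2$ and $|z|/2\ge3$. In both cases $y$ returns. The other points of its leaf coincide with their centers and stay. If $y$ is a satellite, then $|z|\ge\sqrt\Lambda$, and $u$ is far from its whole star.

\emph{A team cell keeps exactly its owner.}
The points of the owner $i$ give it a score of at least $\rho_i^2/(2K)$. They give any other center at most $C\rho_{i-1}^2$. All other points give the team cell a negative score and have a better choice.

\emph{Spare centers become tokens.}
In a star, the core is within $1.01$ of each satellite, and satellites are $\sqrt2$ apart. After round 1, one home cell contains the core and all unseeded points, and the other home cells are tokens. This arrangement is stable, and a returning satellite joins the cell of the core.

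In an ordinary leaf, an unseeded or returning inner point joins a cell centered at $O$, which moves that center towards $I$. If the leaf has another cell at $O$, the outer points pass to it in the next round, and the inner point remains as a token. Consequently:
\begin{itemize}
\item[(T)] At the start of a round $r\ge3$, the inner point of an ordinary leaf is a token exactly when the leaf has surplus and this point was not taken in round $r-1$ or $r-2$.
\end{itemize}
At most one home cell of a leaf has more than one point. So the $E$-rule decides every tie above. No cell becomes empty.

\subsection{The supply of tokens}
We now justify the assumption made in Section \ref{sec:wait}.

\subsubsection{Conveyor leaves and stars}
By Lemma \ref{le:schedule}, these clusters fire many rounds apart, while $J\ge k/2$. The indices that fire in this period exceed $k/4$. An index $j\ge k/4$ sees no satellite, no conveyor leaf and no main leaf of index at most $k/5$.

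By (G2), the main leaves with indices in $(k/10,k/5]$ offer at least $ck$ tokens, and every trigger with an alarm sees them. By the order of ranks, such a trigger takes a token from a cleaner, from the conveyor or from a main leaf of index at most $k/5$. It competes with nobody, its choice does not depend on $\xi$, and the reserve is untouched.

Regard the cleaners as layer $-1$. Since $\kappa s_{h-1}=s_h$ for $h\ge1$, each layer $h\ge0$ sees the tokens of layers $h-1$ and $h$. It takes them in this order, and by (T) they are offered as long as surplus remains. Let $R_h$ be the surplus of layer $h$ after its vacant leaves have fired, with $R_{-1}\le K$. By induction and (G5), layer $h$ removes all surplus from layer $h-1$, and
\[
R_h\le R_{h-1}+2D^{7/4}\le K+2(D+1)D^{7/4}<qD^3-D^{7/4}.
\]
Hence, once $J<k/2$, all surplus lies in the main leaves, the reserve and layer $D$.

\subsubsection{Clusters with an index}
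For an index $j$ that fires, let $y_j$ be the token of least rank in $\mathcal C_j$ that it sees in that round. If $y_j$ exists, the $E$-rule selects it.

Let $j<i$, and suppose that $j$ fires no later than $i$. Lemma \ref{le:schedule}(b) gives $i\le j+W_j$, so $\mathcal C_i\cap\mathcal C_j=\emptyset$. Thus the tokens taken in one round are distinct. Also, until $j$ fires, points of $\mathcal C_j$ can be taken only by clusters with an alarm or a larger index. Using the schedule and (T), we can therefore define the $y_j$ by downward induction, with $y_j$ depending only on the variables $\xi_{\cdot,i}$, $i\ge j$. It remains to show that they all exist with high probability.

Fix an index $j$ that fires. Condition on the variables $\xi_{\cdot,i}$ with $i>j+W_j$, and suppose that the corresponding $y_i$ exist. Let $r$ be the first round in which an index at most $j+W_j$ fires. The run follows the schedule up to the start of round $r$, and then $J\le2j$. We claim that $j$ sees at least $cj$ inner tokens at that moment.

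Put $\kappa'=\kappa^{0.8}$. By \eqref{eq:lambda}, $j$ sees the inner points of all main leaves of index at least $\kappa'j$. If $r=2$, then $j=(1+o(1))k$, and the claim follows from (G2).

Let $r\ge3$. By \eqref{eq:count}, (G1) and (H), the total surplus is at least $\ell+q(j-L)-Cj^{0.55}$. The surplus in clusters that $j$ does not see consists of
\begin{itemize}
\item at most $0.9\ell$ in the reserve;
\item at most $q(\kappa'j-L)^++j^{0.55}$ in the main leaves;
\item at most $m\sqrt j$ in the cleaners and the conveyor.
\end{itemize}
The last bound is clear for $j\ge k/4$. For $j<k/4$ only layer $D$ matters. Its surplus is at most $mD^3$, and $j$ sees it unless $j>D^6$.

If $\kappa'j\ge L$, the remaining surplus is at least $q(1-\kappa')j-Cj^{0.55}$. Otherwise it is at least $0.1\ell-Cj^{0.55}$, where $\ell\ge cL\ge c\kappa'j$. In both cases it is at least $cj$. A leaf has surplus below $m$, and at most $Cj^{0.8}$ tokens were taken in the last two rounds. So (T) proves the claim.

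From these tokens discard the at most $Cj^{0.8}$ points $y_i$, $i>j+W_j$, that are taken in round $r$ or later. The remaining set has size at least $cj$ and is fixed by the conditioning. Each of its points lies in $\mathcal C_j$ independently, with probability at least $1/(4W_j)$. Any point that does is still a token when $j$ fires. Hence $y_j$ fails to exist with probability at most $\exp(-cj^{0.1})$.

Summing over $j\ge L$, all $y_j$ exist with probability greater than $1-\epsilon/2$ over $\xi$. Assume that they do.

\subsection{Case: the counterweight has fired}
Now only the anchors are waiting, so the total surplus is $\ell-1$. At least $0.8\ell$ of it lies in the reserve. The rest lies in the main leaves and layer $D$. The function $b$ equals $1$ on $(0,\kappa\lambda_L]$, so the anchors see every token.

By (S3), the anchors give a negative score to the cell of $Y$, as they do to a transit cell. The points of $Y$ give a positive score to that cell alone. The center of that cell is far from the token taken by $Y$, which returns home. Leaves and stars go on behaving as in Section \ref{sec:wait}.

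Suppose that a cell consists of $F_1,\dots,F_i$ and some points of norm at most $4m$, with at most $K$ points in all. For $i=\ell$ this describes the pile. On $e_i$, the center of the cell has a coordinate between $\rho_i/K$ and $\rho_i$. The rest of the center has norm at most $4m\rho_{i-1}$. So $F_i$ gives the cell a positive score and stays for good. The lower anchors give it a negative score, and all of them join the token of least rank. The remaining points of the cell return to their own clusters. The new cell has the same form with $i-1$ in place of $i$.

It remains to check that a token is available in each of these $\ell-1$ rounds. The whole surplus of the reserve is always offered, and it is used only when no leaf offers a token. Suppose that this happens while some leaf has surplus. By (T), a token of a leaf was then taken in one of the two preceding rounds. So it happens at most $2+2\cdot0.2\ell<0.8\ell$ times, and the reserve outlasts the surplus of the leaves.

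After these rounds every cluster has exactly one center, and one round later the cells are the clusters. They do not change again. The run is clean and returns $\Gamma$.

We have shown that every good seeding succeeds with probability greater than $1-\epsilon/2$ over $\xi$. The seeding is good with probability greater than $1-\epsilon/2$, independently of $\xi$. So for some fixed value of $\xi$, and hence a fixed $E$, the run succeeds with probability greater than $1-\epsilon$ over the seeding. \qed

\end{document}
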